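# Exact Semidefinite Relaxations over Second-Order Cone Constraints: A Classification in Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of an indefinite quadratic function over a compact set $D\subset\mathbb R^n$ with nonempty interior, defined by finitely many linear, convex quadratic or second-order cone constraints. For $n\ge4$ we determine exactly when some semidefinite programming (SDP) relaxation, of any size but independent of the objective, is exact for all objectives. The number of constraints is arbitrary, and they may be degenerate or tangent to each other. The answer depends on the ridges along which two constraints meet. Each ridge must span a hyperplane. It must also extend, within $D$, either to a whole ellipsoid or to a cap standing on a whole ellipsoid common to both constraints. When this holds, an explicit disjunctive relaxation with $O(m^2)$ semidefinite blocks of order $n+1$ is exact, where $m$ is the number of constraints. When it fails, no SDP relaxation is exact. Dimension three is not covered.

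**Keywords:** Quadratic minimization, SDP relaxation, spectrahedral shadow, second-order cone.

# 1 Introduction

Some nonconvex quadratic programs are semidefinite programs in disguise. The aim of this paper is to say which ones, when the feasible set is given by second-order cone constraints.

The known examples were found one at a time. Sturm and Zhang [15] treated one convex quadratic constraint with one linear cut. Ye and Zhang [16] added a ball with complementary cuts and several classes with two quadratic constraints. They asked whether exact relaxations exist for a ball with two parallel cuts, and for two homogeneous constraints with a general objective. Burer and Anstreicher [6] answered the first question positively, and Burer and Yang [8] extended the answer to any number of cuts that do not intersect inside the ball. Kelly, Ouyang and Yang [11] handled two balls by a disjunction. Anstreicher and Burer [1] handled polytopes of dimension at most three. Strong relaxations without an exactness guarantee are available for three or more balls [5] and for two ellipsoids [7].

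In the other direction, Scheiderer [14] showed that convex semialgebraic sets need not be projections of spectrahedra. Bodirsky, Kummer and Thom [4] proved this for the copositive cone of order at least five, which rules out simplices of dimension at least four. Nishijima [13] extended their theorem to symmetric cones of rank at least five. Exactness is a different matter from tractability: with a fixed number of quadratic constraints, one of them ellipsoidal, the problem is polynomially solvable to any accuracy [2].

We give a necessary and sufficient condition for all compact, full-dimensional sets defined by second-order cone constraints in dimension $n\ge4$. It shows that:

**(1)** an exact SDP relaxation exists if and only if every ridge of the feasible set has one of two explicit shapes;

**(2)** if any SDP relaxation is exact, then so is a disjunction of polynomially many relaxations of the Sturm–Zhang and Burer–Yang type;

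**(3)** tangencies between constraints create exact cases with intersecting cuts, and they also create inexact cases in which all ridges are planar and no three active gradients are independent.

Section 2 states the theorem and constructs the relaxations. Its basic tool, Lemma 1, is a relative of the theorem of Martínez [12] on local nonglobal minimizers. Section 3 proves necessity. There we use the link between semidefinite lifts and sums of squares due to Gouveia, Parrilo and Thomas [9] and Scheiderer [14]. We also use Scheiderer's idea of magnifying such sums of squares near a point; fractional exponents enter as they do in [4]. The obstruction itself comes from a real point that appears on a limit curve. Section 4 gives consequences and examples.

**Notations:** We write $X\succeq0$ for positive semidefiniteness, $X\bullet Y$ for the trace inner product, and $M(q)$ for the matrix of a quadratic form $q$. Linear forms are identified with vectors. A *generic* point of a semialgebraic set is one outside a suitable semialgebraic subset of lower dimension. We use standard semialgebraic geometry [3]. In particular, a semialgebraic subset of codimension at least two does not disconnect a connected manifold.

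# 2 Exact SDP relaxations

Consider

$$
\begin{array}{lll}
(Q) & \text{minimize} & x^TQ_0x-2b_0^Tx\\
& \text{subject to} & \|A_ix+b_i\|\le c_i^Tx+d_i,\quad i=1,\dots,m.
\end{array}
$$

Linear and convex quadratic inequalities can be written in this form. Throughout, the feasible set $D\subset\mathbb R^n$ is compact with nonempty interior, and $n\ge4$. We say that $D$ *has an exact SDP relaxation* if

$$
\mathcal H(D)=\operatorname{conv}\left\{\begin{bmatrix}1\\x\end{bmatrix}\begin{bmatrix}1\\x\end{bmatrix}^T : x\in D\right\}
$$

is a linear image of a spectrahedron.

We homogenize with a coordinate $x_0$ and identify a cone with its set of rays. Dimensions refer to sets of rays, and local computations are made in the chart $x_0=1$. The cone over $D$ is pointed.

A constraint whose homogenized quadratic form has rank at most two is replaced by at most two linear ones. Repetitions are then deleted, and $m$ denotes the resulting number of constraints. Each constraint defines a cone $K_i$ of one of two kinds:

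- *flat:* $K_i=\{q_i\le0\}$ for a linear form $q_i$;
- *curved:* $K_i$ is one of the two convex halves of $\{q_i\le0\}$, where the quadratic form $q_i$ has one negative eigenvalue and rank at least three.

The set $\Sigma_i=D\cap\partial K_i$ is a *facet* if it has dimension $n-1$. A *ridge* is a connected semialgebraic analytic manifold $\Gamma\subset\partial D$ of dimension $n-2$ across which $\partial D$ passes from one facet $\Sigma_i$ to another facet $\Sigma_j$. By stratification, finitely many ridges and the smooth interior points of the facets cover $\partial D$ up to a set of dimension at most $n-3$. A ridge is *flat* if it spans a flat of dimension $n-2$, and *planar* if it spans a hyperplane.

Let $\Gamma$ be planar and span $H=\{\ell=0\}$. One of its facets, say $\Sigma_i$, is curved. The restriction $q_i|_H$ is indefinite of rank at least three, since $\Gamma$ is not flat. It is therefore irreducible. A constraint active on $\Gamma$ is thus a multiple of $\ell$, or it agrees with $q_i$ on $H$ after positive scaling. If the other facet $\Sigma_j$ is also curved, we scale so that

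$$
q_i-q_j=\ell\,\ell' \tag{1}
$$

for a linear form $\ell'$. This form is not a multiple of $\ell$, since otherwise one constraint would imply the other near $\Gamma$. At a smooth relative boundary point of $K_i\cap H$, the gradients of $q_i$ and $q_j$ are independent if and only if $\ell'\ne0$. If $\Sigma_j$ is flat, they are always independent there.

**Definition.** A planar ridge $\Gamma$ is *closed* if $K_i\cap\{\ell=0\}\subset D$. It is *arched* if both its facets are curved and the signs in (1) can be chosen so that

$$
\Gamma\subset K_i\cap\{\ell=0,\ \ell'\ge0\}\subset D
\qquad\text{and}\qquad
K_i\cap\{\ell'=0\}\subset D .
$$

We will use the following observation.

**(E)** *Let $H$ meet the interior of a curved $K_i$. Suppose that $D$ contains $\partial K_i\cap H$, or that (1) holds and $D$ contains the nonempty part of $\partial K_i\cap H$ where $\ell'\ge0$. Then $q_i|_H$ is nondegenerate, so $K_i\cap H$ is projectively an ellipsoid.*

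Indeed, let $v$ lie in the kernel of $q_i|_H$. It is isotropic and orthogonal to a vector on which $q_i$ is negative, so it lies in the kernel of $q_i$. Under (1) it also lies in the kernel of $q_j$, whence $\ell'(v)=0$. In both cases the cone over $D$ contains $\pm v$, so $v=0$.

Let $K_i$ be curved and let

$$
Z=K_i\cap\{\ell_1\ge0,\dots,\ell_r\ge0\},\qquad r\ge1,
$$

have nonempty interior, where the $\ell_k$ are nonzero linear forms. We call $Z$ a *supported cell* if $D$ contains $Z$ and the sections

$$
K_i\cap\{\ell_1\ge0,\dots,\ell_{k-1}\ge0,\ \ell_k=0\},\qquad k=1,\dots,r. \tag{2}
$$

Its relaxation is the cone

$$
\mathcal R(Z)=\{X\succeq0:\ M(q_i)\bullet X\le0,\ \ X\ell_k\in K_i,\ \ \ell_j^TX\ell_k\ge0\ \text{ for all }j,k\}.
$$

**Theorem 1** *Let $D\subset\mathbb R^n$, $n\ge4$, be compact with nonempty interior and defined by $m$ flat or curved constraints. The following are equivalent.*

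1. *$D$ has an exact SDP relaxation.*
2. *Every ridge of $D$ is planar, and is closed or arched.*
3. *$D$ is a union of at most $2m^2$ supported cells.*

*In that case, with $Z$ running over these cells,*

$$
\mathcal H(D)=\Big\{X=\sum_Z X_Z:\ X_Z\in\mathcal R(Z),\ X_{00}=1\Big\}. \tag{3}
$$

We prove $3\Rightarrow1$ in Subsection 2.1, $2\Rightarrow3$ in Subsection 2.2, and $1\Rightarrow2$ in Section 3.

## 2.1 Supported cells

We quote the theorem of Sturm and Zhang [15] in homogeneous form. If $K_i$ is curved and $K_i\cap\{\ell\ge0\}$ has nonempty interior, then the closed convex cone generated by the matrices $xx^T$ with $x\in K_i\cap\{\ell\ge0\}$ is

$$
\{X\succeq0:\ M(q_i)\bullet X\le0,\ X\ell\in K_i\}. \tag{4}
$$

**Lemma 1** *For a curved $K_i$ and a quadratic form $f$, the set $K_i\cap\{f<0\}$ has at most two connected components.*

**Proof.** Otherwise choose generic interior points $x^1,x^2,x^3$ in three components. The vectors $(x^a,\sqrt{-q_i(x^a)})$ are isotropic for the form $-q_i(x)-w^2$. Their pairwise products are positive, by the reverse Cauchy–Schwarz inequality. Hence they span a space of signature $(1,2)$ and lie on one circle of isotropic rays. This circle projects into $K_i$.

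On the circle, $f$ is a trigonometric polynomial of degree at most two. It has at most four zeros with multiplicity, so it is negative on at most two arcs. Two of the three points therefore lie in the same component. **Q.E.D.**

**Lemma 2** *Let $Z$ be a supported cell and let the quadratic form $f$ be nonnegative on $D$. Then $f=\kappa\ell_j\ell_k+g$ for some $j,k$ and $\kappa\ge0$, where $g\ge0$ on $K_i\cap\{\ell_p\ge0\}$ for some $p$.*

**Proof.** The sets

$$
O_k=K_i\cap\{\ell_1>0,\dots,\ell_{k-1}>0,\ \ell_k<0\}
$$

are disjoint and relatively open. Together with $Z$ and the sections (2), they cover $K_i$. By Lemma 1, $f$ takes negative values on at most two of them. If there is at most one, take $\kappa=0$.

Otherwise let them be $O_j$ and $O_k$ with $j<k$. Then $f\ge0$ on $K_i\cap\{\ell_j=0\}$ and on $V=K_i\cap\{\ell_j\ge0,\ell_k\ge0\}$. Let $\kappa$ be the largest number for which $g=f-\kappa\ell_j\ell_k$ is nonnegative on $V$.

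Suppose that neither $p=j$ nor $p=k$ works. Then $g$ is negative at a point of $K_i\cap\{\ell_j>0,\ell_k<0\}$ and at a point of $K_i\cap\{\ell_j<0\}$. Increase $\kappa$ slightly. Both values stay negative, and a negative value appears in $K_i\cap\{\ell_j>0,\ell_k>0\}$. On the complement in $K_i$ of these three disjoint open sets, the new form equals $f$ and is nonnegative. This contradicts Lemma 1. **Q.E.D.**

**Proof of $3\Rightarrow1$.** By Lemma 2 and (4), every $X\in\mathcal R(Z)$ satisfies $M(f)\bullet X\ge0$ for all $f$ nonnegative on $D$. So $\mathcal R(Z)$ lies in the closed cone generated by $\mathcal H(D)$. It contains $xx^T$ for all $x\in Z$, and the cells cover $D$. This gives (3). **Q.E.D.**

## 2.2 Cutting along the ridges

Assume statement 2. To a closed ridge attach the *full wall* $K_i\cap\{\ell=0\}$. To any other ridge attach the *half wall* $K_i\cap\{\ell=0,\ell'\ge0\}$, and also the full wall $K_i\cap\{\ell'=0\}$, called its *base*. In the second case $\ell'$ takes both signs on $K_i\cap\{\ell=0\}$, so the hyperplane of the base meets the interior of $K_i$.

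By (E), each wall $W$ is an ellipsoid $E_W$ of dimension $n-1$, or a cap of one. If $H$ is its hyperplane, then $W=D\cap H$ or $W=D\cap H\cap\{\ell'\ge0\}$, respectively. A half wall never shares its hyperplane with a full wall, since its ridge would then be closed.

The two constraints defining $W$ have independent gradients along $\partial E_W$, except on the flat $\{\ell=\ell'=0\}$. We call this flat the *axis* of $W$. There is no axis if one of the constraints is flat. By (1), each pair of constraints gives at most two walls.

**Lemma 3** *Let $W,W_1$ be walls in different hyperplanes whose intersection spans a flat $R$ of dimension $n-2$. If $W$ is a half wall or $W_1$ is a full wall, then $R$ is the axis of $W$.*

**Proof.** Suppose not. If $W_1$ is a half wall with axis $R$, replace it by its base. The hyperplanes remain different, because $W$ is then a half wall.

The set $W\cap W_1$ is obtained from $R\cap E_W$, and equally from $R\cap E_{W_1}$, by imposing at most two linear inequalities. Neither of them vanishes identically on $R$. Since $\dim R\ge2$, these inequalities cannot account for the whole relative boundary. So $\partial E_W$ and $\partial E_{W_1}$ share a curved piece of dimension $n-3$ on which the inequalities are strict. Choose $P$ in this piece, off the axis of $W$.

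Near $P$, both $\partial E_W$ and $\partial E_{W_1}$ lie in $D$. Their tangent spaces at $P$ differ. Otherwise both would equal $R$, which meets the relative interior of $E_W$. The gradient of every active constraint is orthogonal to both tangent spaces, so all these gradients are parallel. This is impossible off the axis of $W$. **Q.E.D.**

**Proof of $2\Rightarrow3$.** Cut $D$ by the hyperplanes of all full walls. Then take the half walls in turn, and cut by $\{\ell=0\}$ every piece lying in $\{\ell'\ge0\}$. By Lemma 3, earlier cuts divide a full wall into at most two parts and do not divide a half wall. We obtain at most $1+2m(m-1)\le2m^2$ closed convex pieces with nonempty interior.

Fix a piece $Z$. Its *faces* are the $(n-1)$-dimensional sets $Z\cap H$, where $H$ is the hyperplane of a full wall, or of a half wall with $Z\subset\{\ell'\ge0\}$. Assign to each face one such wall; the wall contains the face. Discarding redundant inequalities shows that $Z$ is cut out of $D$ by the inequalities of its faces. Call two faces *adjacent* if they meet in dimension $n-2$.

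**Step 1.** *The adjacency graph is a forest.* By Lemma 3, a face in a half wall has at most one neighbor. A face in a full wall has at most one neighbor in a full wall. Hence there is no cycle.

**Step 2.** *Two faces with more than one common point are adjacent.* Let $y$ be a point of a face that lies in the relative interior of the corresponding $E_W$. Then $y$ is in the relative interior of $W$ or of its base. So, near $y$, the set $D$ is the whole space or a half-space bounded by that wall.

Consequently $Z$ is, near $y$, a polyhedral cone whose facets belong to faces of $Z$. If this cone had three or more facets, those around a codimension-three face would form a cycle. So it has at most two facets, and two facets are adjacent. Apply this to the midpoint of two common points of two faces.

**Step 3.** *The complement $Y$ of the faces in $\partial Z$ is nonempty and lies in one facet $\Sigma_l$.* Order the faces so that each is adjacent to at most one earlier face. By Step 2, each meets the union of the earlier ones in a possibly empty convex set together with finitely many points. By the Mayer–Vietoris sequence, the union of all faces has no cohomology in degrees two and higher. Now $\partial Z$ is an $(n-1)$-sphere and $n-2\ge2$. Alexander duality shows that $Y$ is nonempty and connected.

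Near each point of $Y$ we have $Z=D$. Suppose that $Y$ meets a ridge, and take a generic point $P$ of the intersection. If the ridge has a half wall, then $\ell'(P)>0$, so $Z\subset\{\ell'\ge0\}$. In either case the wall lies in $Z$ near $P$ and gives a face through $P$, a contradiction. So $Y$ meets no ridge and, being connected, lies in one facet.

**Step 4.** *$Z$ is a supported cell.* If there are no faces, then $Z=D=K_l$, and we take $\ell_1=x_0$.

Otherwise let $F$ be a face, with wall $W$ and hyperplane $H$. Its relative boundary is not covered by other faces. If it were, $F$ would be a polytope of dimension at least three. Two of its neighbors would then share a segment, which contradicts Steps 1 and 2.

So the relative boundary of $F$ has an $(n-2)$-dimensional piece meeting no other face. By the local description in Step 2, this piece lies in $\partial E_W$. At its generic points two active gradients are independent, so it contains a ridge spanning $H$. One side of this ridge lies in $Y$. Thus $\Sigma_l$ is one of its facets, and $\Sigma_l$ is curved because $Y$ misses $H$.

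If this ridge is closed, then $K_l\cap H\subset D$. Otherwise it is arched, and $D$ contains both $K_l\cap\{\ell'=0\}$ and $K_l\cap H\cap\{\ell'\ge0\}$. Moreover $Z\subset\{\ell'\ge0\}$, since the base is a full wall.

The intersection of $K_l$ with the half-spaces of the faces is a convex set containing $Z$. Its boundary contains $\partial Z$, so it equals $Z$. List first the inequalities of the faces with closed ridges and the valid inequalities $\ell'\ge0$ just found. Then list the inequalities of the remaining faces. With this order, all sections (2) lie in $D$. **Q.E.D.**

# 3 Obstructions to exactness

## 3.1 Sums of squares

A *certificate space* for a compact set $\Sigma$ is a finite-dimensional space $U$ of semialgebraic functions on $\Sigma$ such that every quadratic function nonnegative on $\Sigma$ is a sum of squares of elements of $U$.

**Lemma 4** *Let $f^\nu\to f$ and $u^\nu\to u=(u_1,\dots,u_r)$ pointwise on a set, each point of which lies in the domain for large $\nu$. Suppose that $u_1,\dots,u_r$ are linearly independent. If each $f^\nu$ is a sum of squares from the span of $u^\nu$, then $f$ is a sum of squares from the span of $u$.*

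**Proof.** Write $f^\nu=(u^\nu)^TG_\nu u^\nu$ with $G_\nu\succeq0$. Choose points $\xi_1,\dots,\xi_r$ for which the vectors $u(\xi_s)$ are independent. The matrices $\sum_su^\nu(\xi_s)u^\nu(\xi_s)^T$ have a positive definite limit, and their inner products with $G_\nu$ are bounded. So $G_\nu$ has a convergent subsequence. **Q.E.D.**

The first part of the next lemma is due to [9, 14].

**Lemma 5** *If $D$ has an exact SDP relaxation, then it has a certificate space. So does $\Sigma_i\cap L$, for every $i$ and every affine subspace $L$.*

**Proof.** Write $\mathcal H(D)$ as the image of an affine section of the semidefinite cone. After passing to a face of that cone, we may assume that the section contains a positive definite matrix. Choose semialgebraically a preimage $Y(x)$ of the matrix corresponding to $x\in D$. If $f\ge0$ on $D$, then SDP duality gives $c\ge0$ and $B\succeq0$ with

$$
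f(x)=c+B\bullet Y(x)=c+\|B^{1/2}Y(x)^{1/2}\|_F^2 .
$$

So $1$ and the entries of $Y(x)^{1/2}$ span a certificate space.

The quadratic $g=-q_i+\operatorname{dist}(\cdot,L)^2$ is nonnegative on $D$, and its zero set there is $\Sigma_i\cap L$. If $f\ge0$ on this set and $\epsilon>0$, then $f+\epsilon+\lambda g\ge0$ on $D$ for large $\lambda$. Restrict the resulting sum of squares to $\Sigma_i\cap L$ and apply Lemma 4. **Q.E.D.**

## 3.2 A local obstruction

For $e\in\{1,2\}$ and $0\le\epsilon<1$, put $p_\epsilon(t)=t^e(t-1)-\epsilon$. For $\epsilon>0$ let

$$
f_\epsilon(t,a)=4\epsilon^{-2}\big(a-p_\epsilon(t)\big)^2+t^2+t^4-1 .
$$

Suppose that $a\ge0$, and that $t\ge0$ if $e=1$. Then

$$
f_\epsilon(t,a)\ge1. \tag{5}
$$

This is clear for $|t|\ge1$, and for the remaining $t$ it follows from $p_\epsilon(t)\le-\epsilon$. The limit curve $a=p_0(t)$, however, passes through the origin, where $t^2+t^4-1$ is negative. This is the source of the obstruction.

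**Lemma 6** *There is no finite set of monomials $t^\alpha a^\beta$ with rational exponents such that every $f_\epsilon$, $0<\epsilon<1$, is a sum of squares from their span on $t,a>0$.*

**Proof.** Suppose that there is. Substitute $t=T^N$ and $a=A^N$ to make the exponents integers. Lowest-order terms in a real sum of squares cannot cancel. So the squared functions are polynomials in $T$ and $A$, of degree bounded independently of $\epsilon$.

Put $P_\epsilon(T)=p_\epsilon(T^N)$ and restrict to the arc $A=P_\epsilon(T)^{1/N}$, $2<T^N<3$. Then $h=T^{2N}+T^{4N}-1$ is a sum of squares from the span of

$$
T^jP_\epsilon(T)^{k/N},\qquad 0\le j\le d,\quad 0\le k<N,
$$

where $d$ does not depend on $\epsilon$.

The polynomial $P_0$ has a simple root at $T=1$. By Eisenstein's criterion, $A^N-P_0(T)$ is irreducible, so the listed functions are linearly independent at $\epsilon=0$. Lemma 4 gives polynomials $g_s(T,A)$ with $h=\sum_sg_s^2$ on the limit arc. By irreducibility, $A^N-P_0(T)$ divides $h-\sum_sg_s^2$. Evaluating at the origin gives $-1=\sum_sg_s(0,0)^2$, a contradiction. **Q.E.D.**

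We need a standard form of the Abhyankar–Jung expansion.

**Lemma 7** *Let finitely many semialgebraic functions of $(x,a)\in\mathbb R^2$ be given. There is an integer $N$ for which the following hold, all series being convergent with exponents bounded below.*

*(a) Suppose that the functions are defined for $x$ in an interval and small $a>0$. For all but finitely many $\bar x$, they are given near $(\bar x,0)$ by series in nonnegative powers of $x-\bar x$ and integer powers of $a^{1/N}$.*

*(b) Suppose that they are defined for small $x>0$ and $0<a\le x^\sigma$. After increasing $\sigma$, they are Laurent series in $x^{1/N}$ and $(a/x^\sigma)^{1/N}$, for small positive values of these variables.*

**Proof.** There is a nonzero polynomial $\Delta(x,a)$ off whose zero set each function is a continuous branch of the roots of a squarefree polynomial. We may assume that the leading coefficients and discriminants of these polynomials divide $\Delta$. Write $\Delta=a^\beta\Delta_0$ with $\Delta_0(x,0)\not\equiv0$.

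In (a), take $\Delta_0(\bar x,0)\ne0$. In (b), take an integer $\sigma$ larger than the order of $\Delta_0(x,0)$ at zero, and substitute $a=x^\sigma w$. In both cases $\Delta$ is locally a monomial times a unit. The complex roots then form an unramified covering off the axes of that monomial. They become single-valued after the variables of the monomial are replaced by suitable $N$th powers. They grow at most polynomially near the axes, so they have the stated expansions. **Q.E.D.**

**Proposition 1** *Let $\Sigma\subset\mathbb R^3$ be compact with certificate space $U$. Suppose that, near the origin, $\Sigma$ lies in a semialgebraic analytic graph $y=x^2+O(|x|^3+|z|)$.*

*(a) It is impossible that, near the origin, $\Sigma$ is the part $z\ge\varphi(x)$ of the graph, where $\varphi(x)=-x^3+O(x^4)$, while $U$ has the expansions of Lemma 7(a) in $x$ and $z-\varphi(x)$.*

*(b) Suppose that, for some $\sigma$ and for small $|x|$, the set $\Sigma$ contains all points of the graph with $x>0$ and $0\le z\le x^\sigma$, and none with $x<0$ and $|z|\le|x|^\sigma$. Then $\Sigma$ has points with $z<0$ arbitrarily close to the origin.*

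**Proof.** Suppose that one of the assertions fails. In (b), first increase $\sigma$ so that $\sigma\ge2$ and Lemma 7(b) applies to $U$. Rescale by

$$
x=\mu t,\qquad y=\mu^2\eta,\qquad z=\mu^\omega v .
$$

In (a) take $e=2$, $\omega=3$, $a=v+t^3$ and $\lambda_\epsilon=-\eta-\epsilon$. In (b) take $e=1$, $\omega=\sigma+1$, $a=v$ and $\lambda_\epsilon=\eta-t-\epsilon$. The function

$$
F_{\epsilon,\mu}=4\epsilon^{-2}(v-\lambda_\epsilon)^2+t^2+\eta^2-1
$$

is quadratic in $(x,y,z)$, and it equals $f_\epsilon(t,a)$ when $\eta=t^2$.

Fix $\epsilon>0$. We claim that $F_{\epsilon,\mu}\ge0$ on $\Sigma$ for all small $\mu$. Its negative set is bounded in the variables $(t,\eta,v)$. So a sequence of counterexamples with $\mu\to0$ has a limit point in these variables. The hypotheses give $\eta=t^2$ and $a\ge0$ at that point, and also $t\ge0$ in case (b). This contradicts (5). Hence $F_{\epsilon,\mu}$ is a sum of squares from $U$.

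For fixed $t,a>0$ and small $\mu$, evaluate at the point of $\Sigma$ with $x=\mu t$ and with $z=\varphi(x)+\mu^3a$ in (a), or $z=\mu^\omega a$ in (b). Then $F_{\epsilon,\mu}\to f_\epsilon(t,a)$ as $\mu\to0$. By Lemma 7, each element of $U$ becomes a Laurent series in $\mu^{1/N}$. Each coefficient of this series is a finite combination of monomials in $t,a$ with rational exponents.

By Gaussian elimination, the space of these series has a basis whose leading coefficients are linearly independent. Divide each basis element by its leading power of $\mu$ and apply Lemma 4. Every $f_\epsilon$ is then a sum of squares from the span of these leading coefficients, which does not depend on $\epsilon$. This contradicts Lemma 6. **Q.E.D.**

## 3.3 Ridges that are not flat

For the rest of this section, assume that $D$ has an exact SDP relaxation.

**Proposition 2** *Every ridge is flat or planar.*

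**Proof.** Suppose that a ridge $\Gamma$ lies in no hyperplane. Let $\Sigma_i$ be one of its facets, which is necessarily curved. Near a generic point of $\Gamma$, the set $\Sigma_i$ is a smooth hypersurface with boundary $\Gamma$.

The Zariski closure of $\Gamma$ is irreducible and lies in no hyperplane. A general hyperplane section of such a variety of dimension at least two has the same two properties within the hyperplane [10, Proposition 18.10]. The real three-dimensional affine spaces meeting $\Gamma$ transversally form a nonempty open family. So one of them, $L$, meets $\Gamma$ in a nonplanar arc $\gamma$, near which $\Sigma=\Sigma_i\cap L$ is a surface with boundary $\gamma$. By Lemma 5, $\Sigma$ has a certificate space.

At a generic point of $\gamma$, the curvature and torsion are nonzero and the expansions of Lemma 7(a) hold. These expansions are preserved by analytic coordinate changes that respect the boundary.

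Generically the osculating plane of $\gamma$ is also not tangent to the surface. Otherwise all tangent lines of $\gamma$ would lie in the quadric. The convex surface $\partial K_i\cap L$ would then be locally a plane, a cone or a cylinder. In the last two cases $\gamma$ would be a ruling, so in every case it would be planar.

At such a point, choose affine coordinates in which

$$
\gamma=\big(x,\ x^2+O(x^3),\ -x^3+O(x^4)\big).
$$

The surface is then a graph $y=x^2+O(|x|^3+|z|)$. After changing the signs of both $x$ and $z$ if necessary, we are in the situation excluded by Proposition 1(a). **Q.E.D.**

**Lemma 8** *Let $\Gamma$ be a planar ridge that is not closed, spanning $H=\{\ell=0\}$. Let $J$ be the set of constraints active on $\Gamma$. Then all members of $J$ are curved; scale them to agree on $H$. With a suitable choice of signs in (1), the following hold.*

*(a) $E=K_i\cap H$ is an ellipsoid. The closure of the interior of $D\cap\partial E$ in $\partial E$ is the proper cap $\partial E\cap\{\ell'\ge0\}$.*

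*(b) For $k,l\in J$, the linear form $(q_k-q_l)/\ell$ vanishes on the rim $\rho=\partial E\cap\{\ell'=0\}$.*

*(c) Through a generic $P\in\rho$ there is a three-dimensional affine space $L$ such that $(\ell,\ell')$ are local coordinates on both $\partial K_i\cap L$ and $\partial K_j\cap L$. Arbitrarily close to $P$ there are points of $\Sigma_i\cap L$ with $\ell<0$, $\ell'\le0$, and points of $\Sigma_j\cap L$ with $\ell>0$, $\ell'\le0$.*

**Proof.** Let $S$ be the smooth part of $\partial E$. It is the product of a sphere of positive dimension and a vector space. Both $S$ and its intersections with open half-spaces are connected. Let $S_D$ be the closure in $S$ of the interior of $D\cap S$. It is nonempty. It differs from $S$, since otherwise $E\subset D$ by convexity. So its boundary has dimension $n-3$.

Write $q_k=q_i+\ell h_k$ for the curved members of $J$. Let $P$ be a generic boundary point of $S_D$. Near $P$ the boundary is smooth. Off this boundary, and within $S$ near $P$, no constraint outside $J$ is active, and no difference $h_k-h_l$ vanishes unless it vanishes on $H$.

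Choose a plane in $H$ that meets $S$ in a smooth conic through $P$, transversal to the boundary of $S_D$. Extend this plane to a three-dimensional space $L\not\subset H$. Take coordinates in $L$ with $z=\pm\ell$, in which the conic is $y=x^2+O(x^3)$, $z=0$, and lies in $D$ exactly for $x\ge0$.

Choose the sign of $z$ so that no flat member of $J$ excludes $z>0$. Let $l$ be the curved member of $J$ for which $q_l$ is largest just on this side of the arc $x>0$. We check the hypotheses of Proposition 1(b) for $\Sigma_l\cap L$.

Along the conic, the slack of each constraint outside $J$ is semialgebraic and nonzero for small $x\ne0$. Its absolute value is thus bounded below by a power of $|x|$. Moving off the conic on $\partial K_l$ changes it by $O(|z|)$. For curved $k\in J$ we have $q_k=\ell(h_k-h_l)$ on $\partial K_l$. The same estimate applies to $h_k-h_l$, unless this is a multiple of $\ell$, in which case $q_k\le0$ on $\partial K_l$ by the choice of $l$. So both hypotheses hold for large $\sigma$.

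Consequently $\Sigma_l\cap L$ has points with $z<0$ converging to $P$. In particular, $J$ has no flat member, and the argument applies to both sides of $H$. On $\Sigma_l$ we have $\ell(h_k-h_l)\le0$, and $\ell$ takes both signs there arbitrarily close to $P$. Hence

$$
h_k(P)=h_l(P)\qquad\text{for all }k\in J. \tag{6}
$$

In particular, $\ell'$ vanishes at generic boundary points of $S_D$. By connectedness, $S_D=S\cap\{\ell'\ge0\}$ for a suitable sign, and $\ell'$ takes both signs on $S$. Now (E) gives (a). The rim is an ellipsoidal surface of dimension $n-3\ge1$, so every open piece of it spans $\{\ell=\ell'=0\}$. Thus (6) gives (b).

By (b), each $h_k$ is a combination of $\ell$ and $\ell'$. So the largest $q_k$ on each side of $H$ is the same along the whole open cap. The two constraints used above are therefore $i$ and $j$. Since $\ell\ell'\ge0$ on $\Sigma_i$ and $\ell\ell'\le0$ on $\Sigma_j$, we obtain (c). **Q.E.D.**

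**Proposition 3** *Every planar ridge is closed or arched.*

**Proof.** Let $\Gamma$ be as in Lemma 8. By (a) and convexity, $E\cap\{\ell'\ge0\}\subset D$. It remains to prove that $K_i\cap\{\ell'=0\}\subset D$.

Take a generic $P\in\rho$. Every constraint $k$ active at $P$ is smooth there and vanishes on $\rho$. So it can be written as

$$
q_k=\kappa_kq_i+\ell a_k+\ell'b_k ,
$$

with a scalar $\kappa_k$ and affine functions $a_k,b_k$. By genericity, if $a_k$ or $b_k$ vanishes at $P$, then it is a combination of $\ell$ and $\ell'$. On both surfaces in Lemma 8(c),

$$
q_k=a_k(P)\,\ell+b_k(P)\,\ell'+O(\ell^2+\ell'^2). \tag{7}
$$

The cap is feasible, so $b_k(P)\le0$. If $b_k(P)=0$, then $q_k$ is a multiple of $\ell'^2$ on $\partial E$ and does not change sign across $\rho$. Since $\partial E$ leaves $D$ at $\rho$, some active constraint $k_0$ has $b_{k_0}(P)<0$.

Apply (7) with $k=k_0$ to the two sequences of feasible points in Lemma 8(c). Along both, $b_{k_0}(P)\ell'\ge0$. Along one of them, also $a_{k_0}(P)\ell\ge0$. That sequence forces $a_{k_0}(P)=0$. It follows that

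$$
\ell'=O(\ell^2)
$$

along both sequences. They have opposite signs of $\ell$, so (7) now gives $a_k(P)=0$ for every active $k$. After changing $b_k$ by a multiple of $\ell$, we have

$$
q_k=\kappa_kq_i+c_k\ell^2+\ell'b_k
$$

for a scalar $c_k$.

Evaluate this along the sequence in $\Sigma_i$. If $b_k(P)<0$, then $\ell'b_k\ge0$. If $b_k(P)=0$, then $\ell'b_k=O(|\ell|^3)$. In both cases feasibility gives $c_k\le0$. Therefore $D$ contains a neighborhood of $P$ in $\partial K_i\cap\{\ell'=0\}$.

At points of this neighborhood with $\ell\ne0$, the gradients of $q_i$ and $q_j$ are independent. So the neighborhood contains a planar ridge $\Gamma'$ spanning $\{\ell'=0\}$. Suppose that $\Gamma'$ is not closed. Lemma 8(a) gives a cap for $\Gamma'$, and Lemma 8(b), applied to $q_i-q_j$, shows that its rim lies in $\{\ell=0\}$. But this cap contains a neighborhood of $P$, on which $\ell$ takes both signs. Hence $\Gamma'$ is closed, which is the required inclusion. **Q.E.D.**

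## 3.4 Flat ridges

**Lemma 9** *If $D$ has a flat ridge, then $D$ is a polytope.*

**Proof.** By Propositions 2 and 3 and by (E), the form of a curved facet with a nonflat ridge has rank at least $n\ge4$. The form of a curved facet with a flat ridge has rank three. So all ridges of such a facet are flat.

For a form of rank three, the smooth part of $\partial K_i$ is the product of a circle and the kernel of $q_i$. The flat ridges lie in finitely many fibers of this product. So the facet contains all fibers over some arc, and the cone over $D$ contains the kernel. This contradicts pointedness. Thus every flat ridge lies between two flat facets.

If a flat facet has a nonflat ridge, that ridge is closed. The facet is then an ellipsoid and has no flat ridge. So a facet with a flat ridge is flat and has only flat ridges, and the same holds for its neighbors. Any two facets are joined by a chain of ridges, so all facets are flat. **Q.E.D.**

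**Proof of $1\Rightarrow2$.** It remains to exclude polytopes. We use the theorem of [4] that the copositive cone of order at least five is not a linear image of a spectrahedron.

Suppose that $D$ is a polytope, and take a full flag of faces $F_0\subset\dots\subset F_n=D$. Let the coordinate $x_k$ be an affine function that is nonnegative on $D$ and exposes $F_{k-1}$. Then $D\subset\mathbb R^n_+$. In any nontrivial valid inequality $c_0+\sum_kc_kx_k\ge0$, the first nonzero coefficient is positive. Hence the sets

$$
D_\mu=\{x:(\mu x_1,\mu^2x_2,\dots,\mu^nx_n)\in D\}\subset\mathbb R^n_+
$$

contain any given positive vector for small $\mu$. They all have certificate spaces of one dimension $r$.

Enumerate the positive rational vectors as $\xi_1,\xi_2,\dots$, and choose weights $w_s>0$ with $\sum_sw_s(1+\|\xi_s\|^2)<\infty$. For each $\nu$, choose $\mu$ with $\xi_1,\dots,\xi_\nu\in D_\mu$. Restrict the certificate space of $D_\mu$ to these points. Let $u^\nu$ be a basis of the restriction that is orthonormal for the weights $w_s$, padded with zeros to length $r$. Since $\|u^\nu(\xi_s)\|^2\le r/w_s$, a subsequence converges at every $\xi_s$ to a limit $u(\xi_s)$.

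A quadratic $f\ge0$ on $\mathbb R^n_+$ has Gram matrices in these bases with trace at most $\sum_sw_sf(\xi_s)$. Passing to the limit gives $G\succeq0$ with

$$
f(\xi_s)=u(\xi_s)^TGu(\xi_s)\qquad\text{for all }s.
$$

Conversely, these equations with $G\succeq0$ imply $f\ge0$ on $\mathbb R^n_+$. They define a linear subspace of pairs $(f,G)$. So the copositive cone of order $n+1\ge5$ is a linear image of a spectrahedron, contrary to [4]. This completes the proof of Theorem 1. **Q.E.D.**

# 4 Trust region subproblems and conclusions

Theorem 1 reduces questions about particular subproblems to an inspection of their ridges. For a ball with cuts, it shows that the sufficient condition of Burer and Yang [8] is also necessary.

**Corollary 1** *Let $n\ge4$ and let $D$ be the intersection of a ball $B$ with a polyhedron, with nonempty interior. Then $D$ has an exact SDP relaxation if and only if $B\cap H\subset D$ for the hyperplane $H$ of every flat facet.*

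**Proof.** There is only one curved constraint, so no ridge is arched. All ridges are planar and closed exactly when every flat facet is a whole section of $B$. **Q.E.D.**

The question of Ye and Zhang [16] on two homogeneous constraints has the following answer for concentric ellipsoids.

**Corollary 2** *Let $n\ge4$ and $Q_1,Q_2\succ0$. The set $\{x:x^TQ_1x\le1,\ x^TQ_2x\le1\}$ has an exact SDP relaxation if and only if $Q_1-Q_2$ is semidefinite, or $Q_1-Q_2$ has rank two, or $Q_2-\kappa Q_1$ has rank one for some $\kappa>0$.*

**Proof.** If $Q_1-Q_2$ is semidefinite, the set is an ellipsoid. Otherwise it has a ridge. With only two constraints, every planar ridge is closed. By (1), the ridges are planar exactly when, for some $\kappa>0$, the form $x^T(Q_2-\kappa Q_1)x+(\kappa-1)x_0^2$ is a product of two real linear forms. As $Q_1-Q_2$ is indefinite, this amounts to the stated rank conditions. **Q.E.D.**

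Arched ridges need at least three constraints. Write $x=(u,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and consider

$$
D_0=\{u^2+\|w\|^2\le1,\ \ v^2+\|w\|^2\le1\}.
$$

Here $q_1-q_2=(u-v)(u+v)$. The ridges lie in two crossing hyperplanes and are closed, so $D_0$ has an exact relaxation. Now halve $D_0$ in two ways:

$$
(EX_1)\quad D_0\cap\{u+v\ge0\},\qquad\qquad (EX_2)\quad D_0\cap\{u\ge0\}.
$$

In $(EX_1)$, the ridge in $\{u=v\}$ is arched over the base in $\{u+v=0\}$, and the other ridges are closed. Formula (3) gives an exact relaxation with two blocks. Each of the two cells has two intersecting cuts and a flat ridge, so neither has an exact relaxation by itself.

In $(EX_2)$, the ridge in $\{u=v\}$ is neither closed nor arched, because half of the required base is missing. So no SDP relaxation is exact. Yet in both examples all ridges are planar, and the active gradients never span more than two dimensions.

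For $n\ge4$, then, no auxiliary variables or larger matrices can make a relaxation exact for all objectives on a set where the construction (3) is unavailable. The theorem does not restrict relaxations whose constraints depend on the objective, nor approximate ones.

Dimension three is not settled here. The statement must change there, since three-dimensional polytopes have exact relaxations [1]. Our proof also uses $n\ge4$ for the connectedness in Step 3 and for the positive dimension of the rim. The analogous classification for nonconvex quadratic constraints remains to be done as well.
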